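\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Monotonicity in volatility for the McKean stochastic game driven by a L\'evy process: with and without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when more risk increases the value of the McKean stochastic game (the perpetual cancellable put), with a positive interest rate and a non-negative dividend rate held fixed. The usual convexity argument is not available, since the value is not convex once the minimiser's stopping region thickens to the right of the strike. We answer the question for every L\'evy process in this setting. No model that is larger in convex order gives a lower value, at any starting point and for any penalty, if and only if the stock is either a geometric Brownian martingale times the exponential of a subordinator, or has no positive jumps and pays no dividends. In all other cases any increase in volatility strictly lowers the value at some starting point, for arbitrarily small penalties. For spectrally negative processes with jumps and without dividends we deduce that the threshold of Baurdoux and van Schaik, below which the stopping region is an interval, is strictly increasing in the Gaussian coefficient, and we find its limits.
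\end{abstract}

\vspace{0.1cm}
\noindent
{\footnotesize Keywords: Stochastic games, optimal stopping, L\'evy processes, Wiener--Hopf factorisation, convex order}

\vspace{0.1cm}
\noindent
{\footnotesize Mathematics Subject Classification (2020): 60G40, 60G51, 91A15}

\section{Introduction}

This paper takes up the study of the McKean stochastic game by Baurdoux and Kyprianou \cite{BK} and by Baurdoux and van Schaik \cite{BvS} (henceforth BK and BvS). We use their setting, but allow jumps of both signs. Thus $X$ is a real L\'evy process with Gaussian coefficient $\sigma\geq0$, L\'evy measure $\Pi$, generator $\cL$ and exponent $\psi(\lambda)=\log\E[e^{\lambda X_1}]$. Under $\PP_x$ it starts from $x$, and $\PP=\PP_0$. Our only standing assumption is that the discount rate $q$ satisfies
\begin{equation}\label{ass}
q>0\quad\text{and}\quad\psi(1)\leq q.
\end{equation}
In financial terms, $e^X$ is a stock with dividend rate $d:=q-\psi(1)\geq0$.

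Fix a strike $K>0$ and a penalty $\delta>0$, and put $k=\log K$ and $G(x)=(K-e^x)^+$. A maximiser chooses a stopping time $\tau$ and a minimiser a stopping time $\rho$, possibly infinite. The expected payment to the maximiser is
\[
M_x(\tau,\rho)=\E_x\big[e^{-q\tau}G(X_\tau)\mathbf 1_{\{\tau\leq\rho\}}+e^{-q\rho}(G(X_\rho)+\delta)\mathbf 1_{\{\rho<\tau\}}\big],
\]
and the value of the game is $V(x)=\sup_\tau\inf_\rho M_x(\tau,\rho)$. This is the price of a perpetual put which the writer may cancel, see Kifer \cite{Kifer} and Kyprianou \cite{Kyp04}.

Is this contract worth more when the stock is riskier? To make the question precise, write $X\preceq\wt X$ for two L\'evy processes if
\[
\E[g(e^{X_t})]\leq\E[g(e^{\wt X_t})]
\]
for all $t\geq0$ and all convex $g$ with $|g(s)|\leq C(1+s)$. Equivalently, the dividend rates agree and every European put is worth at least as much under $\wt X$. By Jensen's inequality this holds if $\wt X=X+Y$ for an independent L\'evy process $Y$ with $\E[e^{Y_1}]=1$. The basic example is an increase in volatility,
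\[
X^{[v]}_t:=X_t+\sqrt v\,B_t-vt/2,\qquad v\geq0,
\]
where $B$ is an independent Brownian motion. Objects belonging to $\wt X$ carry a tilde, and $V^{[v]}$ is the value for $X^{[v]}$. We call a function $f$ \emph{price convex} if $s\mapsto f(\log s)$ is convex. For smooth $f$ this means that $\Gamma f:=f''-f'\geq0$.

For European and American options, monotonicity in risk is usually derived from price convexity. See El Karoui et al.\ \cite{EJS} and Hobson \cite{Hobson} for diffusions, and Bergenthum and R\"uschendorf \cite{BR} and Ekstr\"om and Tysk \cite{ET} for models with jumps. In diffusion models, Ekstr\"om treats American options with non-convex payoffs in \cite{Eks04}. In \cite{Eks06} he gives a condition under which a perpetual game option is convex in the continuation region and increasing in the volatility. Emmerling \cite{Emm} shows that the cancellable call in the Black--Scholes model can fail to be convex, and studies the effect on its vega numerically. For the McKean game with negative jumps the route through convexity is closed. BK and BvS show that for small $\delta$ the minimiser stops on a whole interval $[k,y^*]$. As $V$ equals $\delta$ there and vanishes at infinity, it is not price convex. The plots in BvS show $y^*$ decreasing in $\sigma$, but in them the drift rather than the dividend rate is held fixed.

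The answer turns out to involve two classes of processes.
\begin{description}
\item[Type 1.] $X_t=\sigma B'_t-\sigma^2t/2+Y_t$, where $B'$ is a Brownian motion and $Y$ is an independent subordinator, possibly zero. Equivalently, $\Pi(-\infty,0)=0$ and $\int_{(0,\infty)}(e^y-1)\Pi(dy)\leq\psi(1)$.
\item[Type 2.] $\Pi(0,\infty)=0$ and $\psi(1)=q$.
\end{description}
We show that if $X$ is of one of these types, then $V\leq\wt V$ for every $\wt X\succeq X$ and every $\delta$. If it is not, then for every $v>0$ there are arbitrarily small $\delta$ for which $V^{[v]}(x)<V(x)$ at some $x$, cf.\ Theorem \ref{main}. The latter covers every model with jumps of both signs, and every model with negative jumps and a positive dividend rate. Type 1 is exactly the class in which $V$ is price convex for all $\delta$. So the processes of type 2 with $\Pi\neq0$ are the only ones for which monotonicity survives the loss of convexity. For these, volatility \emph{thickens} the minimiser's stopping region, cf.\ Proposition \ref{threshold}.

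We finish the introduction with the facts we need about Wiener--Hopf factors (Subsection \ref{s:wh}) and about the game (Subsection \ref{s:review}). Section \ref{s:pos} contains the comparison theorem and Section \ref{s:neg} its converse. In Section \ref{s:sn} we return to the threshold of BvS.

\subsection{Wiener--Hopf factors}\label{s:wh}

Let $\tau_a^+$ and $\tau_a^-$ be the first passage times above and below $a$. Let $\mathbf e$ be an independent exponential time of rate $q$, and let $S$ and $I$ be the supremum and infimum of $X$ on $[0,\mathbf e]$ under $\PP$. The following can be found in \cite[Chapter VI]{Bertoin}, \cite[Chapter 6]{Kyp06} and \cite[Section 45]{Sato}. The variables $S$ and $X_{\mathbf e}-S$ are independent, the second has the law of $I$, and for $\lambda\geq0$
\begin{equation}\label{spitzer}
\log\E[e^{-\lambda S}]=\int_0^\infty t^{-1}e^{-qt}\,\E[e^{-\lambda X_t^+}-1]\,dt.
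\end{equation}
Moreover $\E[e^{-\lambda S}]=1/\kappa(\lambda)$ and $\E[e^{\lambda I}]=q/\phi(\lambda)$, where $\kappa$ and $\phi$ are Laplace exponents of subordinators killed at rates $1$ and $q$. (For a compound Poisson process, use strict ladder heights on both sides.) Hence
\begin{equation}\label{wh}
q-\psi(\lambda)=\kappa(-\lambda)\phi(\lambda),\qquad\lambda\in i\R.
\end{equation}
We write
\[
\phi(\lambda)=q+b\lambda+\int_{(0,\infty)}(1-e^{-\lambda t})\Lambda(dt).
\]
If $b_+$ is the drift of $\kappa$, then letting $|\lambda|\to\infty$ in (\ref{wh}) gives $b\,b_+=\sigma^2/2$.

Two further facts hold when $\sigma>0$. First, the law of $S$ is the potential measure of a killed subordinator with positive drift. It therefore has a bounded density which is continuous and strictly positive on $[0,\infty)$, see \cite[Section 5.3]{Kyp06}. Second, the measure $\int_0^\infty e^{-qt}\PP(X_t\in dx)dt$ has a bounded continuous density $r$ with $r(0)>0$, and $r(x)=r(0)\E[e^{-qT_x}]$, where $T_x$ is the hitting time of $x$, see \cite[Section II.5]{Bertoin}. In particular
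\begin{equation}\label{hit}
r(x)\leq r(0)\,\PP(S>x),\qquad x\geq0.
\end{equation}

Finally, $\nu$ denotes the image of $\Pi|_{(-\infty,0)}$ under $y\mapsto-y$. If $\nu\neq0$, then $\bar u\in(0,\infty]$ is the supremum of its support.

\subsection{Reviewing the game}\label{s:review}

Let $U(x)=\sup_\tau\E_x[e^{-q\tau}G(X_\tau)]$ be the value of the American put, and set $\bar\delta=U(k)$. As a supremum of price convex functions, $U$ is price convex. Mordecki \cite{Mordecki} showed that it is optimal to stop on entering $(-\infty,k^*]$, where $e^{k^*}=K\E[e^I]$. Thus $U=G$ on this half-line.

Ekstr\"om and Peskir \cite{EP} proved that a discounted stopping game with bounded, continuous, ordered payoffs, driven by a right-continuous and quasi-left-continuous strong Markov process, has a saddle point. It is formed by the first entry times into the sets where the value meets the two payoffs. Here this means that
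\[
\tau^*=\inf\{t\geq0:V(X_t)=G(X_t)\},\qquad\rho^*=\inf\{t\geq0:V(X_t)=G(X_t)+\delta\}
\]
satisfy $M_x(\tau,\rho^*)\leq V(x)\leq M_x(\tau^*,\rho)$ for all $\tau,\rho$. Let $T$ be a stopping time. Apply the first inequality to the strategy which waits until $T\wedge\rho^*$ and is optimal from then on, and the second to the analogous strategy of the minimiser. By the strong Markov property,
\begin{equation}\label{dpp}
\E_x[e^{-q(T\wedge\rho^*)}V(X_{T\wedge\rho^*})]\leq V(x)\leq\E_x[e^{-q(T\wedge\tau^*)}V(X_{T\wedge\tau^*})].
\end{equation}

For $X$ of type 2, let $W=W^{(q)}$ and $Z(x)=1+q\int_0^xW(y)dy$ be the scale functions, see \cite[Chapter 8]{Kyp06}. Then $W$ vanishes on $(-\infty,0)$, and $e^{-x}W(x)$ is strictly increasing on $[0,\infty)$, being a scale function under the Esscher transform. The process $e^{-qt}Z(X_t)$, stopped at $\tau_0^-\wedge\tau_a^+$, is a martingale. If $\sigma>0$ then $W(0)=0$ and $W'(0+)=2/\sigma^2$. We use the following results of BK and BvS, see Theorems 1, 2, 6 and 8 in BvS and the proof of their Theorem 6.

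\begin{theorem}\label{known}
Let $X$ be of type 2 with $\sigma>0$. Then $e^{k^*}=Kq/\psi'(1)$ and $U(x)=KZ(x-k^*)-e^x$. Suppose $\delta<\bar\delta$.
\begin{itemize}
\item[(i)] The stopping regions are $(-\infty,x^*]$ and $[k,y^*]$, where $k^*<x^*<k\leq y^*$, and $V(x)=KZ(x-x^*)-e^x$ for $x\leq k$. If $y^*=k$, then for all $x$
\[
V(x)=KZ(x-x^*)-e^x+K(\psi'(1)-qe^{k-x^*})W(x-k).
\]
\item[(ii)] If $\Pi\neq0$, there is $\delta_0\in(0,\bar\delta)$ such that $y^*>k$ if and only if $\delta<\delta_0$. For $\delta=\delta_0$ we have $V'(k+)=0$ and
\begin{equation}\label{d0}
\int_0^\infty(V(k-t)-\delta)\int_{(t,\infty)}e^{t-u}\nu(du)\,dt=q\delta.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The mechanism behind our results is as follows. Above the strike, a minimiser who waits earns interest on $\delta$ but is exposed to a jump below $k$. Volatility affects this trade-off in two ways. It changes the value below $k$, and so the cost of such a jump. It also changes how far $X$ climbs out of danger, which is measured by $S$. For type 2, $S$ is standard exponential whatever the volatility, and only the first effect is present. Otherwise the second effect favours the minimiser and does not depend on $\delta$, whereas the first is at most of size $\delta$.
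\end{remark}

\section{A higher value when $X$ is of type 1 or 2}\label{s:pos}

We begin with three lemmas that hold for every $X$ satisfying (\ref{ass}). For a function $f$, let $f_\eta$ denote its convolution with a fixed smooth probability density supported in $[-\eta,\eta]$. This operation preserves monotonicity and price convexity.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] $V$ is non-increasing and $K$-Lipschitz, $V(x)+e^x$ is non-decreasing, $G\leq V\leq U\wedge(G+\delta)$ and $V(\infty)=0$. As functions of $\delta$, $V(x)$ is non-decreasing and $V(x)-\delta$ is non-increasing. If $\delta\geq\bar\delta$ then $V=U$.
\item[(ii)] Suppose $X$ is not a subordinator. Then $\bar\delta>0$ and $\{V=G\}=(-\infty,x^*]$ with $k^*\leq x^*<k$. The set $\{V=G+\delta\}$ is empty if $\delta>\bar\delta$, and is an interval $[z^*,y^*]$ containing $k$ otherwise.
\item[(iii)] If $V>G$ on $[x-2\eta,x+2\eta]$, then $(q-\cL)V_\eta(x)\leq0$. If $V<G+\delta$ on this interval, then $(q-\cL)V_\eta(x)\geq0$.
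\end{itemize}
\end{lemma}

\begin{proof}
Ad (i) and (ii). Realise the process started from $x$ as $x+X$. For $h>0$ and $T=\tau\wedge\rho$,
\[
M_x(\tau,\rho)-M_{x+h}(\tau,\rho)=\E[e^{-qT}(G(x+X_T)-G(x+h+X_T))].
\]
This lies between $0$ and $(Kh)\wedge(e^{x+h}-e^x)$, because $e^{X_t-qt}$ is a supermartingale. Raising $\delta$ by $h$ raises $M_x$ by an amount in $[0,h]$. The bounds on $V$ follow by taking $\tau=0$, $\rho=\infty$ and $\rho=0$, and $U(x)\leq K\E_x[e^{-q\tau_k^-}]\to0$ as $x\to\infty$.

It follows that $V-G$ vanishes on $(-\infty,k^*]$, is non-decreasing up to $k$ and is non-increasing afterwards. If $\delta>\bar\delta$ then $V-G\leq V(k)<\delta$, so $\rho^*=\infty$ and $V=U$. By continuity $V=U$ for $\delta=\bar\delta$ as well, and so $V(k)=\delta$ for $\delta\leq\bar\delta$. If $X$ is not a subordinator, the strategy $\tau^-_{k-1}$ shows that $V>0$ everywhere. This gives (ii).

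Ad (iii). Let $T=t\wedge\inf\{s:|X_s|\geq\eta\}$. In the first case (\ref{dpp}) gives $V(x+z)\leq\E[e^{-qT}V(x+z+X_T)]$ for $|z|\leq\eta$, hence $V_\eta(x)\leq\E[e^{-qT}V_\eta(x+X_T)]$. Apply Dynkin's formula, divide by $t$ and let $t\downarrow0$. The second case is symmetric.
\end{proof}

The next lemma is the familiar description of the convex order by local characteristics, cf.\ \cite{BR}. Put
\[
N(z)=\int(e^{y-z}-1)^+\Pi(dy)\quad(z>0),\qquad N(z)=\int(1-e^{y-z})^+\Pi(dy)\quad(z<0).
\]

\begin{lemma}\label{order}
If $X\preceq\wt X$, then $\sigma\leq\wt\sigma$ and $N\leq\wt N$. Furthermore $\cL f\leq\wt\cL f$ for every smooth price convex $f$ with $|f(x)|\leq C(1+e^x)$.
\end{lemma}

\begin{proof}
We have $f(x+y)-f(x)-(e^y-1)f'(x)=\int_0^y(e^{y-z}-1)\Gamma f(x+z)dz$. For $f$ as in the statement, Tonelli's theorem then yields
\begin{equation}\label{gen}
\cL f(x)=\psi(1)f'(x)+\int\Gamma f(x+z)\,Q(dz),
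\end{equation}
where $Q$ has an atom of size $\sigma^2/2$ at $0$ and density $N$ elsewhere. If $h\geq0$ is smooth with compact support, then $f(x)=\int h(z)(1-e^{x-z})^+dz$ is bounded with bounded derivatives, and $\Gamma f=h$. Letting $t\downarrow0$ in $\E[f(X_t)]\leq\E[f(\wt X_t)]$ gives $\cL f(0)\leq\wt\cL f(0)$. Since $\psi(1)=\wt\psi(1)$, this reads $\int h\,dQ\leq\int h\,d\wt Q$. So $Q\leq\wt Q$, and all claims follow.
\end{proof}

Where $V$ is not price convex we shall replace $q-\cL$ by its Wiener--Hopf factor
\begin{align}
\cA f(x)&:=qf(x)+bf'(x)+\int(f(x)-f(x-t))\Lambda(dt)\nonumber\\
&\phantom{:}=qf(x)+bf'(x)+\int_0^\infty f'(x-t)\Lambda(t,\infty)\,dt.\label{A}
\end{align}
This operator is of first order, so monotonicity of $f$ can take over the role of convexity. It underlies the method of averaging functions, which Aspirot et al.\ \cite{AMS} apply to games. Identity (\ref{vigon}) below is due to Vigon \cite{Vigon}.

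\begin{lemma}\label{ladder}
For smooth bounded $f$ with bounded derivatives,
\begin{equation}\label{avg}
\cA f(x)=\E[(q-\cL)f(x+S)].
\end{equation}
For Borel sets $E\subset(0,\infty)$,
\begin{equation}\label{vigon}
\Lambda(E)=\int\PP(u-S\in E)\,\nu(du).
\end{equation}
Moreover, for $t>0$,
\begin{equation}\label{extremal}
\PP(S>t)\leq e^{-t},\qquad b\geq\sigma^2/2,\qquad\Lambda(t,\infty)\geq N(-t),
\end{equation}
with equality throughout if $X$ is of type 2.
\end{lemma}

\begin{proof}
By (\ref{wh}) both sides of (\ref{avg}) are Fourier multipliers with symbol $\phi$. This proves (\ref{avg}) for compactly supported $f$, and the general case follows by cutting off and dominated convergence. Taking $x=0$ and $f$ supported in $(-\infty,0)$ gives (\ref{vigon}).

Optional stopping of $e^{X_s-qs}$ gives $\PP(S>t)=\E[e^{-q\tau_t^+}]\leq e^{-t}$, with equality for type 2. Hence $\kappa(\lambda)\leq1+\lambda$, so that $b_+\leq1$ and $b\geq b\,b_+=\sigma^2/2$. Also
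\[
\Lambda(t,\infty)=\int\PP(S<u-t)\nu(du)\geq\int(1-e^{t-u})^+\nu(du)=N(-t).
\]
For type 2 each of these inequalities is an equality.
\end{proof}

With these lemmas we can compare two games. Note that $\wt X$ may have positive jumps.

\begin{theorem}\label{comparison}
Let $X\preceq\wt X$ and $\delta>0$. Then $V\leq\wt V$ in each of the following cases:
\begin{itemize}
\item[(i)] $V$ is price convex;
\item[(ii)] $X$ is of type 1, in which case $V$ is price convex;
\item[(iii)] $X$ is of type 2.
\end{itemize}
\end{theorem}

\begin{proof}
The function $D=V-\wt V$ is continuous and vanishes at $\pm\infty$. Suppose that $\max D>0$. For small $\eta$, $D_\eta$ attains a positive maximum at some $x_\eta$. Along a sequence $\eta\downarrow0$ these points converge to a maximum point $x_0$ of $D$. Below, $\eta$ is a sufficiently small member of this sequence. At a positive maximum we have
\begin{equation}\label{maxp}
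(q-\wt\cL)D_\eta(x_\eta)>0\qquad\text{and}\qquad\wt\cA D_\eta(x_\eta)>0.
\end{equation}
Since $D(x_0)>0$, both $V>G$ and $\wt V<G+\delta$ hold near $x_0$. By Lemma \ref{basic}(iii), $(q-\cL)V_\eta(x_\eta)\leq0\leq(q-\wt\cL)\wt V_\eta(x_\eta)$. With the first inequality in (\ref{maxp}) this gives
\begin{equation}\label{contra}
\wt\cL V_\eta(x_\eta)<\cL V_\eta(x_\eta).
\end{equation}

Ad (i). Here (\ref{contra}) contradicts Lemma \ref{order}.

Ad (ii). If $\sigma=0$, then $X$ is a subordinator and $V=G$. If $\sigma>0$, then $\cL=\frac{\sigma^2}2\Gamma+\cL_Y$, where $\cL_Y$ is the generator of $Y$. As $V_\eta$ is non-increasing, $\cL_YV_\eta\leq0$. So on $(x^*+2\eta,\infty)$ we have $\frac{\sigma^2}2\Gamma V_\eta\geq(\cL-q)V_\eta\geq0$. Thus $s\mapsto V(\log s)$ is convex on $[e^{x^*},\infty)$. Its slope there is at least $-1$, and to the left of $e^{x^*}$ it equals $K-s$. Hence it is convex, and (i) applies.

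Ad (iii). Assume first that $\sigma>0$. By (i) we may take $\delta<\bar\delta$. Let
\[
H(x)=KZ(x-x^*)-e^x,\qquad x\in\R.
\]
This function is price convex, as $e^{-x}H'(x)=Kqe^{-x}W(x-x^*)-1$ is non-decreasing. It equals $V$ on $(-\infty,k]$ by Theorem \ref{known}. We claim that $H\leq V$ everywhere. Let $x^*<x<k<a$ and $T=\tau_a^+\wedge\tau^*$. The process $e^{-qt}H(X_t)$ stopped at $T$ is a bounded martingale, so (\ref{dpp}) gives
\[
0=(V-H)(x)\leq\E_x[e^{-qT}(V-H)(X_T)]=(V-H)(a)\,\E_x[e^{-q\tau_a^+}\mathbf 1_{\{\tau_a^+<\tau^*\}}].
\]
The last expectation is positive, which proves the claim.

Suppose $x_0<k$. The function $V_\eta-H_\eta$ is non-negative and vanishes on $(-\infty,k-\eta]$, a neighbourhood of $x_\eta$. Using this, then Lemma \ref{order}, and then that $X$ has no positive jumps, we find
\[
\wt\cL V_\eta(x_\eta)\geq\wt\cL H_\eta(x_\eta)\geq\cL H_\eta(x_\eta)=\cL V_\eta(x_\eta).
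\]
This contradicts (\ref{contra}).

Suppose $x_0\geq k$. By Lemma \ref{basic}(ii), $V>G$ and $\wt V<G+\delta$ on a whole half-line $[x_0-\varepsilon,\infty)$. Since $S$ and $\wt S$ are non-negative, Lemma \ref{basic}(iii) and (\ref{avg}) give
\[
\cA V_\eta(x_\eta)\leq0\leq\wt\cA\wt V_\eta(x_\eta).
\]
By (\ref{extremal}) and Lemma \ref{order},
\[
\wt b\geq\wt\sigma^2/2\geq\sigma^2/2=b,\qquad\wt\Lambda(t,\infty)\geq\wt N(-t)\geq N(-t)=\Lambda(t,\infty).
\]
As $V_\eta'\leq0$, (\ref{A}) shows that $\wt\cA V_\eta\leq\cA V_\eta$. Hence $\wt\cA D_\eta(x_\eta)\leq0$, contradicting (\ref{maxp}).

Finally let $\sigma=0$. For $v>0$ the process $X^{[v]}$ is of type 2 and $X^{[v]}\preceq\wt X^{[v]}$, so $V^{[v]}\leq\wt V^{[v]}$. Neither $V$ nor $V^{[v]}$ changes if the players use the filtration of $(X,B)$. Indeed, by \cite{EP} applied to this pair, the enlarged game has a saddle point made of first entry times of the driving process. In the common filtration we get
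\begin{equation}\label{stab}
|V^{[v]}(x)-V(x)|\leq K\,\E\Big[\sup_{t\geq0}e^{-qt}|\sqrt vB_t-vt/2|\Big]\longrightarrow0\qquad(v\downarrow0).
\end{equation}
The same holds for $\wt V$, and so $V\leq\wt V$.
\end{proof}

\section{A lower value when $X$ is of neither type}\label{s:neg}

We shall show that for a suitable small penalty, volatility removes points from the minimiser's stopping region. At such a point the value drops. Negative jumps cause this at the right end of the region. In their absence it happens at the left end. The first lemma extends the equation for $y^*$ in Theorem 8 of BvS to two-sided jumps.

\begin{lemma}\label{ystar}
Suppose $\nu\neq0$ and $\delta<\bar\delta$. Let $w=(V-\delta)^+$ and
\[
F(y)=\int w(y-t)\Lambda(dt)=\int\E[w(y-u+S)]\,\nu(du),\qquad y\geq k.
\]
If $y^*>k$ then $F(y^*)=q\delta$. If $y\geq k$ and $F(y)>q\delta$, then $y^*>y$. If $y>k$ and $F(y)<q\delta$, then $y^*<y$. For each $t\in[0,\bar u)$ we have $y^*>k+t$ for all small $\delta$.
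\end{lemma}

\begin{proof}
The two expressions for $F$ agree by (\ref{vigon}), since $w=0$ on $[k,\infty)$. Clearly $F$ is non-increasing. As $V$ is bounded and Lipschitz, the function
\[
h(x)=qV(x)+\int(V(x)-V(x-t))\Lambda(dt)
\]
is continuous. We have $\cA V_\eta=bV_\eta'+h_\eta$, and $h=q\delta-F$ on $[k,y^*]$. For $x>y^*$ and small $\eta$, Lemma \ref{basic}(iii) and (\ref{avg}) give $\cA V_\eta(x)\geq0$, while $V_\eta'\leq0$. So $h(x)\geq0$, and therefore $F(y^*)\leq q\delta$. For $x\in(k,y^*)$ they give $\cA V_\eta(x)\leq0$, while $V_\eta'(x)=0$. So $h(x)\leq0$, and therefore $F(y^*)\geq q\delta$ if $y^*>k$. The first three claims follow.

For the last one, note that $w\geq(G-\delta)^+$ and that $\PP(S<a)>0$ for all $a>0$. Hence
\begin{equation}\label{Fpos}
\liminf_{\delta\downarrow0}F(k+t)\geq\int\E[G(k+t-u+S)]\,\nu(du)>0,\qquad 0\leq t<\bar u.\qedhere
\end{equation}
\end{proof}

Next we need to know how $S$ responds to volatility. Let $S_v$ be the supremum of $X^{[v]}$ on $[0,\mathbf e]$, and put
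\[
p_v(a)=\E[(1-e^{S_v-a})^+].
\]
The following lemma shows that $e^{S_v}$ increases with $v$ in the increasing concave order, and measures by how much.

\begin{lemma}\label{sup}
Suppose $X$ is not of type 2, and let $0\leq v_1<v_2$. There is $c>0$ such that
\[
p_{v_1}(a)-p_{v_2}(a)\geq c\,e^{-a}(a\wedge1)^2\qquad\text{for all }a>0.
\]
\end{lemma}

\begin{proof}
For $v>0$ let $\pi_{v,t}$ be the density of $X^{[v]}_t$, and let $r_v=\int_0^\infty e^{-qt}\pi_{v,t}\,dt$. Then $\pi_{v,t}\leq(vt)^{-1/2}$ and $\partial_v\pi_{v,t}=\frac t2(\pi_{v,t}''+\pi_{v,t}')$. For $\lambda>0$, integration by parts gives
\[
\partial_v\E\big[e^{-\lambda(X_t^{[v]})^+}\big]=\frac t2\Big(\lambda(\lambda+1)\int_0^\infty e^{-\lambda x}\pi_{v,t}(x)dx-\lambda\pi_{v,t}(0)\Big).
\]
By (\ref{spitzer}) and Fubini's theorem, $v\mapsto\log\E[e^{-\lambda S_v}]$ is absolutely continuous on $[0,v_2]$, with derivative
\[
-\frac{\lambda(\lambda+1)}2\int_0^\infty e^{-\lambda x}j_v(x)dx,\qquad j_v(x):=e^{-x}r_v(0)-r_v(x).
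\]
The Laplace transform of $p_v$ is $\E[e^{-\lambda S_v}]/(\lambda(\lambda+1))$. Its derivative in $v$ is thus $-\frac12$ times the product of the transforms of $S_v$ and $j_v$. Inverting, we obtain
\begin{equation}\label{pv}
p_{v_1}(a)-p_{v_2}(a)=\frac12\int_{v_1}^{v_2}\E[j_v(a-S_v)\mathbf 1_{\{S_v\leq a\}}]\,dv.
\end{equation}
This holds for every $a>0$, because both sides are continuous in $a$.

It now suffices to show, for each fixed $v>0$, that the integrand is at least $c(v)e^{-a}(a\wedge1)^2$ with $c(v)>0$. (The best such constant is an infimum over rational $a$, so it is measurable in $v$.) Since $X^{[v]}$ is not of type 2 either, we rename it $X$ and drop the index $v$. Put
\[
\Delta(x)=1-e^x\PP(S>x)\geq0,\qquad x\geq0.
\]
By (\ref{hit}), $j(x)\geq r(0)e^{-x}\Delta(x)$. So we only need to prove that
\begin{equation}\label{goal}
\E[\Delta(a-S)\mathbf 1_{\{S\leq a\}}]\geq c\,(a\wedge1)^2.
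\end{equation}

The process $e^{X_t-qt}+d\int_0^te^{X_s-qs}ds$ is a positive martingale. Stopping it at $T=\tau_x^+$ and using the compensation formula, we get
\begin{align*}
\Delta(x)&\geq\E[e^{-qT}(e^{X_T}-e^x)\mathbf 1_{\{T<\infty\}}]+d\,\E\int_0^Te^{X_t-qt}dt\\
&=\E\int_0^Te^{-qt}\Big(\int(e^{X_t+y}-e^x)^+\Pi(dy)+d\,e^{X_t}\Big)dt.
\end{align*}
Since $\Pi(0,\infty)>0$ or $d>0$, there are $h,c_0>0$, independent of $x$, such that the bracket is at least $c_0e^x$ when $X_t\in[x-2h,x]$. By the independence of $S$ and $X_{\mathbf e}-S$,
\[
\Delta(x)\geq\frac{c_0}qe^x\PP(S\leq x,\,X_{\mathbf e}\geq x-2h)\geq c_1e^x\PP(x-h<S\leq x),
\]
where $c_1=c_0\PP(I\geq-h)/q>0$. For $x\leq h$ this and (\ref{extremal}) give $\Delta(x)\geq c_1(e^x-1)\geq c_1x$. For $x\geq h$ it gives $\Delta(x)\geq c_1(e^h-1-e^h\Delta(x-h))$, so that $\Delta(x)+\Delta(x-h)\geq c_2$ for some $c_2>0$. Consequently
\[
\int_{(a-2h)^+}^a\Delta(x)dx\geq\begin{cases}c_1(a\wedge h)^2/2&\text{if }a\leq2h,\\ c_2h&\text{if }a>2h.\end{cases}
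\]
The density of $S$ is bounded below on $[0,2h]$, so (\ref{goal}) follows.
\end{proof}

We shall estimate $V$ for small $\delta$ by barriers. Let $O$ be an open interval, and let $g$ be a function for which Dynkin's formula holds up to the exit time from $O$. Taking $T$ in (\ref{dpp}) to be this exit time, we see that
\begin{align}
&(\cL-q)g\geq0\text{ and }g\leq G+\delta\text{ on }O,\quad g\leq V\text{ off }O&&\Longrightarrow\quad g\leq V,\label{lower}\\
&(\cL-q)g\leq0\text{ and }g\geq G\text{ on }O,\quad g\geq V\text{ off }O&&\Longrightarrow\quad g\geq V.\label{upper}
\end{align}
Our barriers are built from a \emph{profile}, by which we mean a $C^1$ function $\beta$ with $\beta$, $\beta'$ and $\beta''$ bounded. We require $\beta''$ to be continuous, except that finitely many jumps are allowed when $\sigma>0$. In that case $X$ spends no time at the exceptional points, and Dynkin's formula remains valid. If $f(x)=\beta((x-x_0)/\ell)$, then, uniformly in $x$ outside these points,
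\begin{equation}\label{scale}
\ell^2(\cL-q)f(x)=\frac{\sigma^2}2\beta''\Big(\frac{x-x_0}\ell\Big)+o(1)\qquad(\ell\downarrow0).
\end{equation}
Indeed, the remaining terms are bounded by a constant times $\ell+\int_{|y|<1}(y^2\wedge\ell|y|)\Pi(dy)$.

\begin{proposition}\label{right}
Suppose $\nu\neq0$ and $X$ is not of type 2. Let $v>0$ and $\wt X=X^{[v]}$. Then there are arbitrarily small $\delta$ for which $\wt y^*<y^*$. If $\sigma>0$, this holds for all sufficiently small $\delta$.
\end{proposition}

\begin{proof}
Throughout, $\delta$ is small and $c,C$ are positive constants independent of $\delta$, $a$ and $t$. The two processes have the same jumps, so in the notation of Lemma \ref{ystar}
\begin{equation}\label{J}
F(k+t)-\wt F(k+t)=\int_{(t,\infty)}J(u-t)\,\nu(du),
\end{equation}
where $J(a)=\E[w(k-a+S)]-\E[\wt w(k-a+S_v)]$. Put $R=G-w$ and $\wt R=G-\wt w$. Both functions take values in $[0,\delta]$ and vanish on $[k,\infty)$, and $\wt R=\delta$ on $(-\infty,\wt k^*]$. By (\ref{extremal}),
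\begin{equation}\label{far}
\delta-\E[\wt R(k-a+S_v)]\leq\delta\,\PP(S_v>a-k+\wt k^*)\leq C\delta e^{-a}.
\end{equation}

We first consider $\sigma>0$. We claim that
\begin{equation}\label{near}
R(x)\leq2\delta^{1/3}(k-x),\qquad x\leq k.
\end{equation}
Let $\ell=\delta^{2/3}$. For $x\leq k-\ell$ the claim follows from $R\leq\delta$. Take a profile $\beta$ which vanishes outside $[-1,1]$ and equals $(1+z)^2$ on $[-1,0]$, and set
\[
g(x)=K-e^x+\delta\beta((x-k)/\ell),\qquad O=(k-\ell,k).
\]
On $O$ we have $g\leq G+\delta$ and, by (\ref{scale}), $(\cL-q)g\geq-qK+\delta^{-1/3}(\sigma^2+o(1))>0$. To the left of $O$, $g=G$. On $[k,k+\ell]$, $g$ decreases from $\delta$ because $\delta/\ell\to0$, while $V=\delta$ there by Lemma \ref{ystar}. Beyond $k+\ell$, $g$ is negative. So $g\leq V$ by (\ref{lower}), and on $O$ we get $R=G+\delta-V\leq2\delta(k-x)/\ell$. This proves (\ref{near}).

Since $S$ has a bounded density, (\ref{near}) gives $\E[R(k-a+S)]\leq C\delta^{1/3}a^2$. We use this for $a\leq1$ and (\ref{far}) for $a>1$. With Lemma \ref{sup} we obtain
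\begin{align*}
J(a)&=K(p_0(a)-p_v(a))-\E[R(k-a+S)]+\E[\wt R(k-a+S_v)]\\
&\geq(c-C\delta^{1/3})\,e^{-a}(a\wedge1)^2>0
\end{align*}
for all $a>0$. By Lemma \ref{ystar}, $\wt y^*>k$ and $\wt F(\wt y^*)=q\delta>0$. In particular $\nu(\wt y^*-k,\infty)>0$. Hence $F(\wt y^*)>q\delta$ by (\ref{J}), and so $y^*>\wt y^*$.

Now let $\sigma=0$. We have $w\geq(G-\delta)^+$, and the right-hand side is the payoff of a put with strike $K-\delta$. By Lemma \ref{sup},
\[
\E[w(k-a+S)]\geq\E[(G-\delta)^+(k-a+S_{v/2})]\geq Kp_{v/2}(a)-\delta\,\PP(S_{v/2}<a).
\]
We use $\PP(S_{v/2}<a)\leq Ca$ for $a\leq1$ and (\ref{far}) for $a>1$. Applying Lemma \ref{sup} to $v/2$ and $v$, we get $J(a)\geq e^{-a}(c(a\wedge1)^2-C\delta(a\wedge1))$. Thus, for $t>0$,
\begin{equation}\label{n}
F(k+t)-\wt F(k+t)\geq c\,n_2(t)-C\delta\,n_1(t),\qquad n_i(t):=\int_{(t,\infty)}e^{t-u}((u-t)\wedge1)^i\nu(du).
\end{equation}
Moreover $\wt w\leq G$ and $p_v(a)\leq C(a\wedge1)^2$, so
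\[
\wt F(k+t)\leq P(t):=K\int_{(t,\infty)}p_v(u-t)\nu(du)\leq C\big(n_2(t)+\nu(t+1,\infty)\big).
\]
Both $P(t)$ and $n_1(t)$ tend to zero as $t\uparrow\bar u$. We claim that
\begin{equation}\label{select}
\liminf_{t\uparrow\bar u}\frac{P(t)n_1(t)}{n_2(t)}=0.
\end{equation}
Note that $n_1(t)\leq n_0(t)$ and $n_0(t+1)\leq e\,n_2(t)$. Suppose $\bar u=\infty$ and $n_0(t+1)\geq n_0(t)/2$ for arbitrarily large $t$. For these $t$ we have $n_1(t)\leq2e\,n_2(t)$, and (\ref{select}) follows. In all other cases there is $t_0<\bar u$ with $n_0(t+1)\leq n_0(t)/2$ for all $t\geq t_0$. For such $t$,
\[
\nu(t+1,\infty)\leq e\sum_{i\geq1}n_0(t+i)\leq2e\,n_0(t+1)\leq2e^2n_2(t).
\]
So $P(t)\leq Cn_2(t)$, and (\ref{select}) follows again.

By (\ref{select}) we can choose $t\in(0,\bar u)$, with $P(t)$ as small as we like, such that the lower bound in (\ref{n}) is positive for all $\delta\leq P(t)/q$. By Lemma \ref{basic}(i), $F(k+t)$ and $\wt F(k+t)$ are continuous and non-increasing in $\delta$. In view of (\ref{Fpos}), there is $\delta\in(0,P(t)/q]$ with $\wt F(k+t)=q\delta$, and for this penalty $F(k+t)>q\delta$. For a slightly larger penalty we then have $\wt F(k+t)<q\delta<F(k+t)$. Lemma \ref{ystar} gives $\wt y^*<k+t<y^*$.
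\end{proof}

We turn to the left end of the region. The level $\xi$ below also describes the exercise boundary of the American put near maturity, see Lamberton and Mikou \cite{LM}. The cube root is familiar from switching problems with small costs, see Dixit \cite{Dixit}.

\begin{proposition}\label{left}
Suppose $\psi(1)<\int_{(0,\infty)}(e^y-1)\Pi(dy)\leq\infty$. There are $\xi<k$ and $\gamma>0$, depending only on $K$, $q$, $\psi(1)$ and $\Pi$, such that
\[
z^*=\xi+\gamma\,\sigma^{2/3}\delta^{1/3}+o(\delta^{1/3})\qquad(\delta\downarrow0).
\]
\end{proposition}

\begin{proof}
The assumption rules out subordinators. Writing $G(x)=K-e^x+(e^x-K)^+$, we find for $x<k$
\[
\zeta(x):=(\cL-q)G(x)=-qK+d\,e^x+\int(e^{x+y}-K)^+\Pi(dy).
\]
This function is non-decreasing, is convex in $e^x$ and does not involve $\sigma$. It tends to $-qK$ at $-\infty$, and $\zeta(k-)>0$ by assumption. So it has a unique zero $\xi<k$, at which its one-sided derivatives satisfy $0<\gamma_-\leq\gamma_+<\infty$. Put $\zeta_0(z)=\gamma_\pm z$ for $\pm z\geq0$. With $\ell=\delta^{1/3}$ and $z=(x-\xi)/\ell$, we have $\zeta(x)/\ell=\zeta_0(z)+o(1)$, uniformly for bounded $z$. Fix $\varepsilon>0$.

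Suppose first that $\sigma>0$. Define $a_\pm>0$ by
\[
\gamma_-a_-^2=\gamma_+a_+^2,\qquad\gamma_-a_-^3+\gamma_+a_+^3=3\sigma^2/2.
\]
Then $a_+=\gamma\sigma^{2/3}$, where $\gamma$ depends only on $\gamma_\pm$. Let $\beta=0$ on $(-\infty,-a_-]$, let $\beta=1$ on $[a_+,\infty)$, and let $\beta'(z)=\gamma_\pm(a_\pm^2-z^2)/\sigma^2$ for $0\leq\pm z\leq a_\pm$. By the choice of $a_\pm$ this defines a profile, and $\frac{\sigma^2}2\beta''=-\zeta_0$ on $(-a_-,a_+)$.

Take $g=G+\delta\beta(z+\varepsilon)$ and $O=\{z<a_+-\varepsilon\}$. By (\ref{scale}) and the monotonicity of $\zeta$, on $O$ we have
\[
\ell^{-1}(\cL-q)g\leq o(1)+\begin{cases}\zeta_0(z)-\zeta_0(z+\varepsilon)&\text{if }z>-a_--\varepsilon,\\ \zeta_0(-a_--\varepsilon)&\text{if }z<-a_--\varepsilon.\end{cases}
\]
This is at most $-\gamma_-\varepsilon+o(1)$. Off $O$ we have $g=G+\delta$. For small $\delta$, (\ref{upper}) therefore gives $V\leq g<G+\delta$ on $O$, so that $z^*\geq\xi+(a_+-\varepsilon)\ell$.

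For the opposite bound, fix $h>0$ with $\xi+2h<k$. Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,\xi+h]$ and $\chi=1$ on $[\xi+2h,\infty)$. Take
\[
g=G+\delta\beta(z-\varepsilon)-\delta\chi(x),\qquad O=\{z>\varepsilon-a_-,\ x<\xi+2h\}.
\]
Then $g\leq G+\delta$, and for small $\delta$ we have $g=G$ off $O$. The term $\delta\chi$ contributes $O(\delta)=o(\ell)$ to $(\cL-q)g$. The same computation as before gives $\ell^{-1}(\cL-q)g\geq\gamma_-\varepsilon+o(1)$ on $O$. By (\ref{lower}), $V\geq g$. Since $g=G+\delta$ at $z=a_++\varepsilon$, we get $z^*\leq\xi+(a_++\varepsilon)\ell$.

If $\sigma=0$, take $a_\pm=\varepsilon/2$ and any smooth $\beta$ which increases strictly from $0$ to $1$ on $[-a_-,a_+]$ and is constant on either side. Use the same two barriers. By (\ref{scale}), $(\cL-q)g=\zeta+o(\ell)$ on $O$ for both. The two intervals $O$ lie in $\{z<-\varepsilon/2\}$ and $\{z>\varepsilon/2\}$ respectively, so the required signs hold, and so do both bounds on $z^*$. In either case the result follows because $\varepsilon$ was arbitrary.
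\end{proof}

Putting the pieces together gives the classification announced in the introduction.

\begin{theorem}\label{main}
Let $X$ be any L\'evy process satisfying (\ref{ass}). The following are equivalent.
\begin{itemize}
\item[(i)] $V\leq\wt V$ on $\R$ for every L\'evy process $\wt X\succeq X$ and every $\delta>0$.
\item[(ii)] For some $v>0$ we have $V\leq V^{[v]}$ on $\R$ for all sufficiently small $\delta$.
\item[(iii)] $X$ is of type 1 or of type 2.
\end{itemize}
Furthermore, $V$ is price convex for every $\delta>0$ if and only if $X$ is of type 1.
\end{theorem}

\begin{proof}
Theorem \ref{comparison} shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails, and let $\wt X=X^{[v]}$ with any $v>0$. If $\nu\neq0$, Proposition \ref{right} provides arbitrarily small $\delta$ with $\wt V(y^*)<\delta=V(y^*)$. If $\nu=0$, then, as $X$ is not of type 1, Proposition \ref{left} applies to $X$ and $\wt X$ with the same $\xi$ and $\gamma$. Since $\wt\sigma>\sigma$, for all small $\delta$ we get $z^*<\wt z^*$, and hence $\wt V(z^*)<G(z^*)+\delta=V(z^*)$. In both cases (ii) fails.

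For type 1, price convexity was shown in Theorem \ref{comparison}. Conversely, suppose $V$ is price convex for every $\delta$. Then (i) holds by Theorem \ref{comparison}(i), and so does (iii). Moreover $\nu=0$, since otherwise Lemma \ref{ystar} shows that for small $\delta$ the function $V$ equals $\delta$ on an interval of positive length, although $V(\infty)=0$. A process of type 2 without jumps is of type 1.
\end{proof}

\begin{remark}\label{drift}
Proposition \ref{right} also holds if the drift is kept fixed, that is for $\wt X=X+\sqrt vB$, provided $\psi(1)+v/2\leq q$. The supremum $\wt S$ then dominates $S_v$, so that $\E[(1-e^{\wt S-a})^+]\leq p_v(a)$, and it still satisfies (\ref{extremal}). The proof needs nothing more. For small penalties, and within the range (\ref{ass}), this proves the decrease of $y^*$ in $\sigma$ that BvS observed in their Figure 4.
\end{remark}

\section{Spectrally negative case without dividends}\label{s:sn}

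In this section we fix a L\'evy measure $\Pi\neq0$ on $(-\infty,0)$ and let $\sigma$ vary, with the drift determined by $\psi(1)=q$. All these processes are of type 2. By Theorem \ref{comparison}, the maximiser's stopping region can only shrink, and the minimiser's can only grow, as $\sigma$ increases. We make the second statement precise. Put
\[
m=\int\big(1-(1+u)e^{-u}\big)\nu(du)\in(0,\infty),
\]
so that $\psi'(1)=q+m+\sigma^2/2$. We write $\bar\delta(\sigma)$ and $\delta_0(\sigma)$ for the two critical penalties. Thus $\bar\delta(0)$ is the at-the-money value of the American put in the pure jump model.

\begin{proposition}\label{threshold}
In this setting the following hold.
\begin{itemize}
\item[(i)] If $0<\sigma<\wt\sigma$, then $\delta_0(\sigma)<\delta_0(\wt\sigma)$, and $y^*<\wt y^*$ for every $\delta\leq\delta_0(\sigma)$.
\item[(ii)] For $\sigma>0$,
\[
0<\bar\delta(\sigma)-\delta_0(\sigma)\leq\frac{K\sigma^2}{2(q+m)},
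\]
and $\delta_0(\sigma)\downarrow\bar\delta(0)$ as $\sigma\downarrow0$.
\item[(iii)] As $\sigma\uparrow\infty$ we have $\bar\delta(\sigma)\to K$ and $\delta_0(\sigma)\uparrow Km/(q+m)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $S$ is standard exponential, (\ref{vigon}) shows that $\Lambda$ has density $\int_{(t,\infty)}e^{t-u}\nu(du)$. This density is positive exactly on $(0,\bar u)$ and does not depend on $\sigma$. In particular (\ref{d0}) says that $F(k)=q\delta$ when $\delta=\delta_0$.

Ad (i). Let $\delta\leq\delta_0(\sigma)$, so that $\delta<\bar\delta(\sigma)\leq\bar\delta(\wt\sigma)$. Then $F(y^*)=q\delta>0$, whence $y^*-k<\bar u$. Theorem \ref{comparison} gives $\wt w\geq w$, and so $\wt F(y^*)\geq F(y^*)$. If equality held, $V$ and $\wt V$ would agree on an interval $(k-\varepsilon,k)\subset(x^*,k)$. By Theorem \ref{known}, on this interval $V$ lies strictly between the two payoffs and $e^{-x}V'(x)$ is strictly increasing. At its midpoint, for small $\eta$, Lemma \ref{basic}(iii) and $\wt V\geq V$ would give
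\[
0=(\wt\cL-q)\wt V_\eta\geq(\wt\cL-q)V_\eta=\tfrac12(\wt\sigma^2-\sigma^2)\Gamma V_\eta>0.
\]
Hence $\wt F(y^*)>q\delta$, and $\wt y^*>y^*$ by Lemma \ref{ystar}. For $\delta=\delta_0(\sigma)$ this gives $\wt y^*>k$, that is $\delta_0(\sigma)<\delta_0(\wt\sigma)$.

Ad (ii). Let $\delta=\delta_0$, $a=k-x^*$ and $\bar a=k-k^*$. By Theorem \ref{known}, the condition $V'(k+)=0$ reads
\[
qe^a=q+m+\tfrac12\sigma^2qW(a)\geq q+m,
\]
whereas $qe^{\bar a}=q+m+\sigma^2/2$. Since $U$ is non-increasing, $qW\leq1$ on $[0,\bar a]$. Therefore
\[
\bar\delta-\delta_0=K(Z(\bar a)-Z(a))\leq K(\bar a-a)\leq K\log\Big(1+\frac{\sigma^2}{2(q+m)}\Big),
\]
which gives the bound. Finally $\bar\delta(\sigma)\to\bar\delta(0)$, by (\ref{stab}) with penalty $K$.

Ad (iii). For each $t>0$, $X_t\to-\infty$ in probability as $\sigma\to\infty$. So $\E_x[e^{-q\tau_a^-}]\to1$ for all $a<x$. As $\bar\delta\geq G(a)\E_k[e^{-q\tau_a^-}]$ for every $a<k$, we get $\bar\delta\to K$.

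Fix $\delta\in(0,K)$ and let $g(x)=K-(1-\delta/K)e^x$. If $\delta<\bar\delta$, then $V$ is convex in $e^x$ on $(-\infty,k]$ with end values $K$ and $\delta$, so $V\leq g$ there. Let $a<x<k$ and let $T$ be the exit time from $(a,k)$. Then $T\leq\rho^*$ and $V(X_T)\geq g(X_T)-e^a$. By (\ref{dpp}) and the martingale property of $e^{X_t-qt}$,
\[
V(x)\geq K\E_x[e^{-qT}]-(1-\delta/K)e^x-e^a.
\]
Letting $\sigma\to\infty$ and then $a\to-\infty$ shows that $V\uparrow g$ on $(-\infty,k]$. In other words $w\uparrow(1-\delta/K)G$, and hence
\[
F(k)\uparrow(K-\delta)\int\E[(1-e^{S-u})^+]\,\nu(du)=(K-\delta)m.
\]
If $\delta<Km/(q+m)$, then $F(k)>q\delta$ for large $\sigma$, so that $\delta<\delta_0(\sigma)$. On the other hand, for $\delta=\delta_0(\sigma)$ we have $q\delta=F(k)\leq(K-\delta)m$, so that $\delta_0(\sigma)\leq Km/(q+m)$.
\end{proof}

There are thus three ranges of penalties. If $\delta\leq\bar\delta(0)$, the minimiser stops on an interval of positive length for every $\sigma>0$. If $\bar\delta(0)<\delta<Km/(q+m)$, the region is empty for small $\sigma$ and is an interval of positive length for large $\sigma$. If $\delta\geq Km/(q+m)$, it is never more than a point. For the jump-diffusion of BvS, whose jumps arrive at rate $\lambda$ and are exponential with parameter $\theta$, we have $m=\lambda/(\theta+1)^2$. The upper critical penalty is then
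\[
\delta_0(\infty)=\frac{K\lambda}{\lambda+q(\theta+1)^2}.
\]

\begin{thebibliography}{99}

\bibitem{AMS} Aspirot, L., Mordecki, E. and Sosa, A. (2024) Dynkin games for L\'evy processes. \textit{arXiv:2410.23509}.

\bibitem{BK} Baurdoux, E.J. and Kyprianou, A.E. (2008) The McKean stochastic game driven by a spectrally negative L\'evy process. \textit{Electron. J. Probab.} \textbf{13}, 173--197.

\bibitem{BvS} Baurdoux, E.J. and van Schaik, K. (2009) Further calculations for the McKean stochastic game for a spectrally negative L\'evy process: from a point to an interval. \textit{arXiv:0910.4621}.

\bibitem{BR} Bergenthum, J. and R\"uschendorf, L. (2006) Comparison of option prices in semimartingale models. \textit{Finance Stoch.} \textbf{10}, 222--249.

\bibitem{Bertoin} Bertoin, J. (1996) L\'evy Processes. \textit{Cambridge University Press}.

\bibitem{Dixit} Dixit, A. (1991) Analytical approximations in models of hysteresis. \textit{Rev. Econ. Stud.} \textbf{58}, 141--151.

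\bibitem{Eks04} Ekstr\"om, E. (2004) Properties of American option prices. \textit{Stochastic Process. Appl.} \textbf{114}, 265--278.

\bibitem{Eks06} Ekstr\"om, E. (2006) Properties of game options. \textit{Math. Methods Oper. Res.} \textbf{63}, 221--238.

\bibitem{EP} Ekstr\"om, E. and Peskir, G. (2008) Optimal stopping games for Markov processes. \textit{SIAM J. Control Optim.} \textbf{47}, 684--702.

\bibitem{ET} Ekstr\"om, E. and Tysk, J. (2007) Properties of option prices in models with jumps. \textit{Math. Finance} \textbf{17}, 381--397.

\bibitem{EJS} El Karoui, N., Jeanblanc-Picqu\'e, M. and Shreve, S.E. (1998) Robustness of the Black and Scholes formula. \textit{Math. Finance} \textbf{8}, 93--126.

\bibitem{Emm} Emmerling, T.J. (2012) Perpetual cancellable American call option. \textit{Math. Finance} \textbf{22}, 645--666.

\bibitem{Hobson} Hobson, D.G. (1998) Volatility misspecification, option pricing and superreplication via coupling. \textit{Ann. Appl. Probab.} \textbf{8}, 193--205.

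\bibitem{Kifer} Kifer, Y. (2000) Game options. \textit{Finance Stoch.} \textbf{4}, 443--463.

\bibitem{Kyp04} Kyprianou, A.E. (2004) Some calculations for Israeli options. \textit{Finance Stoch.} \textbf{8}, 73--86.

\bibitem{Kyp06} Kyprianou, A.E. (2006) Introductory Lectures on Fluctuations of L\'evy Processes with Applications. \textit{Springer}.

\bibitem{LM} Lamberton, D. and Mikou, M. (2008) The critical price for the American put in an exponential L\'evy model. \textit{Finance Stoch.} \textbf{12}, 561--581.

\bibitem{Mordecki} Mordecki, E. (2002) Optimal stopping and perpetual options for L\'evy processes. \textit{Finance Stoch.} \textbf{6}, 473--493.

\bibitem{Sato} Sato, K. (1999) L\'evy Processes and Infinitely Divisible Distributions. \textit{Cambridge University Press}.

\bibitem{Vigon} Vigon, V. (2002) Votre L\'evy rampe-t-il? \textit{J. London Math. Soc.} \textbf{65}, 243--256.

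\end{thebibliography}
\end{document}
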